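\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\vol}{\operatorname{vol}}

\title{Superexpressive quantum activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An activation of a continuous-variable quantum neural network is \emph{superexpressive} if one fixed circuit of Gaussian gates and activation gates, each with a single unrestricted real weight, approximates every unitary operator on $L^2(\R^d)$ in the strong operator topology. Earlier universality theorems for such gate sets let the circuit grow with the accuracy. We prove that the standard Kerr nonlinearity is superexpressive, and so is the sine alone. In both cases $O(d)$ gates suffice, with no auxiliary modes. For $d=1$, the non-Gaussian part of the circuit is 130 Kerr gates or 65 sine gates. The $O(d)$ bound extends to all nonconstant analytic periodic potentials and to a class of confining anharmonic oscillators. In contrast, we prove that no potential definable in an o-minimal structure is superexpressive. This excludes the cubic phase gate, ReLU and $\tanh$.
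\end{abstract}

\section{Introduction}

A neural network can be a universal approximator even though its size is fixed. The first example, due to Maiorov and Pinkus \cite{MP}, used a specially constructed activation function. Yarotsky named such activations superexpressive, found elementary examples, and identified a general obstruction.

\begin{theor}[Yarotsky \cite{Y21}]\label{th:Y}
For every $d$ there is a feedforward architecture with activations $\sin$ and $\arcsin$ whose realizations are dense in $C([0,1]^d)$. No finite family of piecewise Pfaffian activations has this property.
\end{theor}

The positive part rests on two devices. A staircase built from $\arcsin\circ\sin$ rounds the input to an integer $k$. An irrational winding on a torus then allows $s\sin(wk)$, taken modulo a period, to imitate any finite table of values. Further superexpressive activations have since been designed \cite{ZSY}, including elementary analytic ones \cite{LSYZ}. The negative part, however, excludes ReLU, $\tanh$ and most other usual choices. This led to the question whether a network model that is actually in use can be superexpressive \cite{Y23}. The natural candidate is the sine alone. It is proposed as an open problem in \cite{Y21}, and a negative answer is conjectured in \cite{Y23}.

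Universality is also a basic question for continuous-variable quantum circuits. Lloyd and Braunstein \cite{LB} argued that Gaussian gates and one nonlinear gate generate all evolutions with polynomial Hamiltonians. The quantum neural networks of Killoran et al.\ \cite{K} are built on this principle. Gaussian gates play the role of affine maps, and the usual activations are the Kerr gate and the cubic phase gate. In the existing approximation theorems, higher accuracy requires more gates or more complicated ones. Arzani, Booth and Chabaud \cite{ABC} approximate physical unitaries using polynomial Hamiltonians of growing degree. Rudolph et al.\ \cite{R} approximate energy-preserving unitaries on a fixed number of modes, up to photon number $K$ and with error $\epsilon$, by $\mathrm{poly}(K,\log\frac1\epsilon)$ Kerr and linear optical gates.

We show in Section~\ref{sec:super} that the Kerr network is superexpressive. A fixed circuit of $O(d)$ gates approximates all unitary operators on $d$ modes, whatever the accuracy and the photon number cutoff. In particular, it approximates all continuous functions of $d$ variables, in the sense of Corollary~\ref{cor:fun}. The same holds for the quantum network whose only activation is the sine. The reason is that a quantum network needs no staircase. A periodic potential transfers momentum only in integer multiples of its frequency, and the irrational winding can act on these integers.

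In Section~\ref{sec:absence} we prove that the negative part of Theorem~\ref{th:Y} does survive quantization. Counting zeros, as in \cite{Y21}, no longer works, because every gate is oscillatory. We use Carleson's maximal theorem instead. It follows that the two standard activations are not equivalent: the Kerr gate is superexpressive, and the cubic phase gate is not.

\section{Superexpressive quantum activations}\label{sec:super}

A state of $d$ \emph{modes} is a unit vector in $L^2(\R^d)$, and $\|\cdot\|$ denotes the $L^2$ norm or the operator norm. We write $q_j$ for multiplication by $x_j$, $p_j=-i\partial/\partial x_j$, and $F$ for the unitary Fourier transform. A \emph{gate} is an operator $e^{iwH}$ with a fixed self-adjoint generator $H$ and a weight $w\in\R$. The \emph{linear gates} are those with generators
\[
1,\quad q_j,\quad p_j,\quad q_j^2,\quad p_j^2,\quad q_jp_k\ \ (j\ne k).
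\]
Their products are called \emph{Gaussian} unitaries. An \emph{activation} is a self-adjoint operator $A$ on $L^2(\R)$, and a \emph{neuron} is the gate $e^{iwA}$ applied to one of the modes. Neurons applied simultaneously to different modes form a \emph{layer}. An \emph{architecture} is a finite list $H_1,\ldots,H_W$ of generators of linear gates and neurons. It defines the networks
\[
U(\mathbf w)=e^{iw_WH_W}\cdots e^{iw_1H_1},\qquad \mathbf w\in\R^W.
\]

Limits of operators are strong unless stated otherwise: $U_n\to U$ means that $\|U_n\psi-U\psi\|\to0$ for all $\psi$. For unitaries, such convergence is uniform on compact sets of states, for example on the states with energy below any given bound. The unitary operators form a metrizable topological group in this topology. Every isometry of $L^2(\R^d)$ is a limit of unitaries, since its restriction to a finite-dimensional subspace extends to a unitary.

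\begin{defin}
An activation is \emph{superexpressive} if for every $d$ there is a $d$-mode architecture with this activation such that $\{U(\mathbf w):\mathbf w\in\R^W\}$ is dense in the unitary group of $L^2(\R^d)$.
\end{defin}

We consider activations of two kinds. A \emph{potential} $\sigma:\R\to\R$ gives the activation $\sigma(q)$, whose neuron multiplies the state by $e^{iw\sigma(x)}$. The cubic phase gate corresponds to $\sigma(x)=x^3$. For the second kind, take $\alpha,\beta>0$ with $\alpha+\beta<1$ and a real polynomial
\[
h(x,\xi)=\sum_{\alpha j+\beta k\le1}c_{jk}x^j\xi^k
\quad\text{whose principal part}\quad
h_0(x,\xi)=\sum_{\alpha j+\beta k=1}c_{jk}x^j\xi^k
\]
is positive outside the origin. Define $h(q,p)$ on the Schwartz space by symmetric (Weyl) ordering. We call any self-adjoint extension of this operator an \emph{anharmonic oscillator}. The Kerr activation $\hat n^2$, where $\hat n=(q^2+p^2-1)/2$, is an example with $\alpha=\beta=\frac14$. Another example is $p^2+V(q)$, for any polynomial $V$ of even degree at least 4 with a positive leading coefficient.

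\begin{theor}\label{th:main}
The following activations are superexpressive:
\begin{itemize}
\item $A_1=\sin q$;
\item $A_2=\sigma(q)$, where $\sigma$ is any nonconstant periodic real analytic function;
\item any anharmonic oscillator $A_3$, in particular the Kerr activation.
\end{itemize}
In all cases the $d$-mode architecture can be chosen with at most $Cd$ gates and at most $C$ layers of neurons, where $C$ is an absolute constant. For $d=1$, it is enough to have $65$ sine neurons or $130$ Kerr neurons.
\end{theor}

The order $d$ is optimal, since every mode must be acted upon.

Before proving the theorem, we deduce superexpressiveness for functions. Encode an input $\mathbf x\in[0,1]^d$ by the state $\psi_{\mathbf x}=\psi_0(\,\cdot-w_0\mathbf x)$, where $\psi_0$ is the Gaussian vacuum state and $w_0$ is one more weight. The output $Y_{\mathbf x}$ is the measured value of $q_1$, that is, the first coordinate of a random point with density $|U(\mathbf w)\psi_{\mathbf x}|^2$.

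\begin{corol}\label{cor:fun}
Fix a $d$-mode architecture from Theorem~\ref{th:main}. For every $f\in C([0,1]^d)$ and $\epsilon>0$ there are weights such that $\Pr(|Y_{\mathbf x}-f(\mathbf x)|>\epsilon)<\epsilon$ for all $\mathbf x\in[0,1]^d$.
\end{corol}
\begin{proof}
Extend $f$ to a uniformly continuous function on $\R^d$. Partition $\R$ into intervals $I_k$ of length $\epsilon/2$ and put $E_k=\{\mathbf y:f(\mathbf y/w_0)\in I_k\}$. Choose an isometry $S$ that maps each $L^2(E_k)$ into $L^2(I_k\times\R^{d-1})$. With $S$ in place of $U(\mathbf w)$, the output falls in $I_k$ with the same probability as $f(\mathbf x+\mathbf z/w_0)$, where $\mathbf z$ has density $|\psi_0|^2$. For large $w_0$, the failure probability is therefore below $\epsilon/2$ for all $\mathbf x$. It remains to approximate $S$ by a network uniformly on the compact set $\{\psi_{\mathbf x}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
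We first reduce the theorem to a statement about multiplication operators on one mode, and then treat the three activations in turn.

\medskip\noindent
\emph{Reduction to one-mode masks.}
The one-mode Gaussian unitaries include $F$, translations and dilations. Each of them is a product of seven linear gates in a fixed order. Indeed, it is determined up to a phase by its affine action on $(q,p)$, and every matrix in $SL_2(\R)$ is a product of four alternating shears.

Given an activation $A$, say that a unitary on $L^2(\R)$ has \emph{cost} at most $c$ if it is a limit of products
\[
G_ce^{iw_cA}G_{c-1}\cdots G_1e^{iw_1A}G_0
\]
with Gaussian $G_k$. All these products are networks of one architecture, with $c$ neurons and $7(c+1)$ linear gates. Cost is subadditive under products, and a bound on the cost passes to unitary limits. We may therefore take iterated limits without enlarging the network.

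A \emph{mask} is the operator of multiplication by a measurable function of modulus one. Let $\mathcal Q$ be the group of masks on $L^2(\R^d)$, and let $\mathcal P=F^{-1}\mathcal QF$.

\begin{lemma}\label{lm:masks}
The set of products $\mathcal{QPQPQ}$ is dense in the unitary group of $L^2(\R^d)$.
\end{lemma}

The proof is in Appendix~\ref{sec:masks}, where we also discuss related results. A mask has infinitely many parameters, so the main task is to produce an arbitrary mask from finitely many gates.

\begin{lemma}\label{lm:reduction}
Suppose that all one-mode masks have cost at most $c$. Then all one-mode unitaries have cost at most $5c$. Moreover, $A$ is superexpressive, with $O(cd)$ gates and $O(c)$ layers of neurons.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lm:masks} for $d=1$. Running the one-mode architecture in parallel, we approximate any tensor product of one-mode unitaries, including the $d$-mode Fourier transform, within the stated bounds. By Lemma~\ref{lm:masks}, it remains to do the same for $d$-mode masks.

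It suffices to consider a mask $f$ that is constant on the boxes $I_{k_1}\times\cdots\times I_{k_d}$, where $I_0,\ldots,I_{M-1}$ is a partition of $\R$ into $M\ge2$ intervals. Choose an isometry $S$ of $L^2(\R)$ that maps each $L^2(I_k)$ into $L^2([k,k+M^{-d}])$. If $x_j\in[k_j,k_j+M^{-d}]$ for all $j$, then the integer part of $\sum_jM^{j-1}x_j$ determines $k_1,\ldots,k_d$. Hence there is a univariate function $g$ of modulus one such that
\[
\Gamma S^{\otimes d}=S^{\otimes d}f,\qquad\text{where }\ \Gamma=g\Big(\sum_{j=1}^dM^{j-1}q_j\Big).
\]
If $S_n$ are unitaries converging to $S$, then $(S_n^{-1})^{\otimes d}\,\Gamma\,S_n^{\otimes d}\to f$. Finally, $\Gamma$ is the conjugate of the one-mode mask $g(q_1)$ by the $d-1$ linear gates $e^{iM^{j-1}q_jp_1}$, $j\ge2$.
\end{proof}

\medskip\noindent
\emph{Proof for $A_1$.}
The next three lemmas hold for any nonconstant real analytic $2\pi$-periodic potential $\sigma$. The first one is the table lookup of \cite{Y21}.

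\begin{lemma}[{\cite[Lemmas 1 and 2]{Y21}}]\label{lm:table}
For every finite $K\subset\Z$, the vectors $(e^{is\sigma(wk+b)})_{k\in K}$ with $s,b\in\R$ and $w\ne0$ are dense in the torus $\{z\in\mathbb C:|z|=1\}^K$.
\end{lemma}

To use it, we need an observable with integer values. Let $\T=\R/2\pi\Z$, with the normalized measure. We will work on the cylinder $\R\times\T$ with coordinates $(x,\theta)$, where the operator $N=-i\partial_\theta$ has spectrum $\Z$. Call the operators
\[
e^{is\sigma(\theta+ax)}\qquad\text{and}\qquad e^{is\sigma(wN+b)}\qquad(s,a,b\in\R,\ w\ne0)
\]
on $L^2(\R\times\T)$ \emph{basic}. The circle does not require an additional mode. It can be simulated by a fast phase $\theta=Mx$, in the spirit of the modular variables used in \cite{GKP}.

\begin{lemma}\label{lm:transfer}
Let $U$ be a unitary on $L^2(\R)$. If $U\otimes I$ is a limit of products of $c$ basic operators, then $U$ has cost at most $c$ for the activation $\sigma(q)$.
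\end{lemma}
\begin{proof}
Let $\mathcal W$ be the space of functions $\Psi=\sum_k\Psi_k(x)e^{ik\theta}$ with $\sum_k\|\Psi_k\|<\infty$. Basic operators preserve $\mathcal W$, because the Fourier series of $e^{is\sigma}$ converges absolutely. For $\Psi\in\mathcal W$ put
\[
(J_M\Psi)(x)=\sum_k\Psi_k(x)e^{ikMx}.
\]
By the Riemann--Lebesgue lemma, $\|J_M\Psi\|\to\|\Psi\|$ as $M\to\infty$. We have
\begin{align*}
e^{is\sigma((M+a)q)}J_M\Psi&=J_Me^{is\sigma(\theta+ax)}\Psi,\\
e^{is\sigma(wp/M+b)}J_M\Psi&=\sum_ke^{ikMx}\,e^{is\sigma(wk+b+wp/M)}\Psi_k=J_Me^{is\sigma(wN+b)}\Psi+o(1),
\end{align*}
where the last step uses dominated convergence. For large $M$, the exponentials on the left are Gaussian conjugates of a neuron. So for every product $V$ of $c$ basic operators there are unitaries $V_M$ of cost at most $c$ such that $V_M\psi=J_MV(\psi\otimes1)+o(1)$ for all $\psi$. Since $U\psi=J_M(U\psi\otimes1)$, we get
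\[
\lim_{M\to\infty}\|V_M\psi-U\psi\|=\|(V-U\otimes I)(\psi\otimes1)\|.
\]
By assumption, the right side can be made arbitrarily small on any finite set of vectors $\psi$.
\end{proof}

Let $\mathcal V_c$ be the set of real measurable functions $u(x,\theta)$ such that, for every $s\in\R$, multiplication by $e^{isu}$ is a limit of products of $c$ basic operators. Then $\sigma(\theta)\in\mathcal V_1$ and $\mathcal V_c\pm\mathcal V_{c'}\subset\mathcal V_{c+c'}$. Each $\mathcal V_c$ is closed under almost everywhere limits. It is also invariant under the substitution $\theta\mapsto\theta+ax$, since this substitution is a unitary that conjugates basic operators to basic operators.

The key step is that one more basic operator lets us apply an arbitrary function to a derivative. We combine Lemma~\ref{lm:table} with conjugation by a large phase, a device familiar from the control of Schr\"odinger equations \cite{DN}.

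\begin{lemma}\label{lm:key}
If $u\in\mathcal V_c$ is Lipschitz in $\theta$ for each $x$, then $\varphi(\partial_\theta u)\in\mathcal V_{2c+1}$ for every Borel function $\varphi:\R\to\R$.
\end{lemma}
\begin{proof}
For $\lambda>0$ consider the self-adjoint operator $T_\lambda=e^{-i\lambda u}(N/\lambda)e^{i\lambda u}$. We have
\begin{equation}\label{eq:conj}
e^{is\varphi(T_\lambda)}=e^{-i\lambda u}\,e^{is\varphi(N/\lambda)}\,e^{i\lambda u}.
\end{equation}
By Lemma~\ref{lm:table}, the middle factor is a limit of single basic operators. So the operator \eqref{eq:conj} is a limit of products of $2c+1$ basic operators. Next, as $\lambda\to\infty$,
\[
(e^{itT_\lambda}\Psi)(x,\theta)=e^{i\lambda(u(x,\theta+t/\lambda)-u(x,\theta))}\,\Psi(x,\theta+t/\lambda)\ \longrightarrow\ e^{it\partial_\theta u}\,\Psi
\]
in $L^2$, for all $t$ and $\Psi$. Convergence of the unitary groups implies convergence of all bounded continuous functions of their generators \cite[Theorems VIII.20 and VIII.21]{RS}. For continuous $\varphi$, the operator \eqref{eq:conj} therefore tends to $e^{is\varphi(\partial_\theta u)}$.

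Now equip the cylinder with a probability measure equivalent to the Lebesgue measure. A Borel function $\varphi$ is a limit of continuous functions almost everywhere with respect to the distribution of $\partial_\theta u$. This gives the general case.
\end{proof}

Consider the Lipschitz function on the circle
\[
\Lambda(\theta)=\tfrac12\arccos^2(\cos\theta),
\]
which equals $\theta^2/2$ on $[-\pi,\pi]$. Suppose that $\Lambda\in\mathcal V_c$. Then $u=\Lambda(\theta+ax)-\Lambda(\theta)$ belongs to $\mathcal V_{2c}$. Since $\Lambda'(\theta)\equiv\theta$ modulo $2\pi$, almost everywhere we have
\[
\partial_\theta u\equiv ax\pmod{2\pi}.
\]
By Lemma~\ref{lm:key}, $\varphi(ax)\in\mathcal V_{4c+1}$ for every $2\pi$-periodic Borel function $\varphi$. Every Borel function of $x$ is a pointwise limit of such functions with $a\to0$. Lemma~\ref{lm:transfer} now yields the implication
\begin{equation}\label{eq:impl}
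\Lambda\in\mathcal V_c\quad\Longrightarrow\quad\text{all one-mode masks have cost at most }4c+1.
\end{equation}

For $\sigma=\sin$, the function $\Lambda$ is a function of $\partial_\theta\sigma=\cos\theta$, so $\Lambda\in\mathcal V_3$ by Lemma~\ref{lm:key}. In other words, the network makes for itself the inverse trigonometric function that is supplied as an activation in Theorem~\ref{th:Y}. Masks thus have cost at most 13, and Lemma~\ref{lm:reduction} finishes the proof for $A_1$, with 65 neurons for $d=1$.

\medskip\noindent
\emph{Proof for $A_2$.}
After a dilation, we may assume that the least period of $\sigma$ is $2\pi$. The same is then true of $g=\sigma'$. We will show that $\Lambda\in\mathcal V_7$. By \eqref{eq:impl}, masks then have cost at most 29.

First, the map $\theta\mapsto(g(\theta),g'(\theta))$ is injective outside a countable subset of $\T$. Indeed, the critical points of $g$ cut $\T$ into finitely many arcs, on which $g$ has analytic inverses $\theta_j$. Two points $\theta_j(y),\theta_k(y)$ with $j\ne k$ have the same image only if $\theta_j'(y)=\theta_k'(y)$. If this held for uncountably many $y$, then $\theta_j-\theta_k$ would be a constant outside $2\pi\Z$. By analyticity, this constant would be a period of $g$, which is impossible.

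Given $\epsilon>0$, choose a compact set $K\subset\T$ of measure greater than $1-\epsilon$ on which this map is injective and $g'\ne0$. By compactness, there is $\delta>0$ such that for $\theta,\vartheta\in K$
\begin{equation}\label{eq:sep}
|g(\theta)-g(\vartheta)|<\delta\ \text{ and }\ g'(\theta)=g'(\vartheta)\quad\Longrightarrow\quad|\Lambda(\theta)-\Lambda(\vartheta)|<\epsilon.
\end{equation}
Take $L>\max_K|g'|/\min_K|g'|$, and let $\chi$ be an antiderivative of $y\mapsto L^{\lfloor y/\delta\rfloor}$. The Lipschitz function $\chi(g)$ belongs to $\mathcal V_3$ by Lemma~\ref{lm:key}. Its derivative is almost everywhere equal to
\[
v=L^{\lfloor g/\delta\rfloor}g'.
\]
If $v$ takes the same value at two points of $K$, then the exponents agree by the choice of $L$, and so \eqref{eq:sep} applies. Define $\varphi(t)=\inf\{\Lambda(\theta):\theta\in K,\ v(\theta)=t\}$ on $v(K)$, and $\varphi=0$ elsewhere. This function is Borel, because the sets $v(K\cap\{\Lambda<r\})$ are countable unions of compact sets. We have $|\varphi(v)-\Lambda|\le\epsilon$ on $K$, and $\varphi(v)\in\mathcal V_7$ by Lemma~\ref{lm:key}. Taking $\epsilon=2^{-n}$ and passing to the almost everywhere limit gives $\Lambda\in\mathcal V_7$.

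\medskip\noindent
\emph{Proof for $A_3$.}
We reduce this case to the previous ones. Gaussian conjugation is known to turn a Kerr gate into an approximate cubic phase gate \cite{Yan}. We obtain a periodic potential by running the oscillator for many periods, applying a linear kick, and running it back.

\begin{lemma}\label{lm:osc}
For every anharmonic oscillator there is a nonconstant periodic real analytic function $\sigma$ such that all operators $e^{is\sigma(q)}$ have cost at most $2$. For the Kerr activation one can take $\sigma=\cos$.
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the flow of the system $\dot x=\partial_\xi h_0$, $\dot\xi=-\partial_xh_0$. It is complete, since the level sets of $h_0$ are compact. Denote by $X_t(x)$ the first coordinate of $\Phi_t(x,0)$. We first show that $e^{isX_t(q)}$ has cost at most 2, using the standard proof of Egorov's theorem (see \cite{Z}).

Let $\lambda\to\infty$ and $\hbar=\lambda^{-\alpha-\beta}$. Write $\Op(a)=a(q,\hbar p)$, with Weyl ordering. For $a\in C_c^\infty(\R^2)$ this means
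\[
\Op(a)=\iint\hat a(y,z)\,e^{i(yq+z\hbar p)}\,dy\,dz,\qquad\text{where }\ a(x,\xi)=\iint\hat a(y,z)\,e^{i(yx+z\xi)}\,dy\,dz.
\]
Thus $\|\Op(a)\|\le\|\hat a\|_{L^1}$, and $\Op(a)\to a(q,0)$ strongly. A dilation conjugates $A_3/\lambda$ to a self-adjoint extension $H_\lambda$ of $\Op(h_\lambda)$, where $h_\lambda(x,\xi)=\lambda^{-1}h(\lambda^\alpha x,\lambda^\beta\xi)$. In particular, $U_t=e^{-itH_\lambda/\hbar}$ has cost at most 1. The coefficients of $h_\lambda$ converge to those of $h_0$.

Put $a_t=a\circ\Phi_t\in C_c^\infty(\R^2)$. Since $h_\lambda$ is a polynomial, the expansion of the commutator of Weyl operators in powers of $\hbar$ terminates. Its leading term is the Poisson bracket, so
\[
\tfrac i\hbar[H_\lambda,\Op(a_t)]=\Op(\partial_ta_t+r_{\lambda,t}),
\]
where $r_{\lambda,t}\to0$ in $C_c^\infty(\R^2)$, uniformly for bounded $t$. This identity holds on the whole domain of $H_\lambda$, because $\Op(a_t)$ has a Schwartz class kernel. Integrating the $\tau$-derivative of $U_\tau^{-1}\Op(a_{t-\tau})U_\tau$, we obtain
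\begin{equation}\label{eq:egorov}
\|U_t^{-1}\Op(a)U_t-\Op(a\circ\Phi_t)\|\to0.
\end{equation}

Let $\psi$ have compact support, and choose $a$ equal to 1 on $\Phi_t(\operatorname{supp}\psi\times\{0\})$. The operator $e^{isq}\Op(a)$ has symbol $e^{isx}a(x,\xi-s\hbar/2)$, so it differs from $\Op(e^{isx}a)$ by $o(1)$ in norm. Applying \eqref{eq:egorov} to $a$ and to $e^{isx}a$ gives
\[
U_t^{-1}\Op(a)U_t\psi\to\psi,\qquad U_t^{-1}e^{isq}\Op(a)U_t\psi\to e^{isX_t(q)}\psi.
\]
Hence $U_t^{-1}e^{isq}U_t\to e^{isX_t(q)}$, and the limit has cost at most 2.

Now set $\sigma(t)=X_t(1)$. By the identity $\alpha x\partial_xh_0+\beta\xi\partial_\xi h_0=h_0$, the compact level set through $(1,0)$ contains no critical points. The orbit of this point is therefore a simple closed curve, and $\sigma$ is periodic, analytic and nonconstant. The relation $h_0(\mu^\alpha x,\mu^\beta\xi)=\mu h_0(x,\xi)$ for $\mu>0$ implies that
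\[
X_t(x)=x\,\sigma(tx^\gamma)\quad\text{for }x>0,\qquad\text{where }\ \gamma=(1-\alpha-\beta)/\alpha>0.
\]
It follows that $X_t(1+\frac y{\gamma t})\to\sigma(y)$ for every $y$, as $t\to\infty$ through multiples of the period. An affine change of the argument is a Gaussian conjugation, so $e^{is\sigma(q)}$ has cost at most 2. For the Kerr activation, $h_0=(x^2+\xi^2)^2/4$ and $\sigma(t)=\cos t$.
\end{proof}

By the previous two cases, masks have cost at most 58 for every anharmonic oscillator, and at most 26 for the Kerr activation. Lemma~\ref{lm:reduction} completes the proof of the theorem.
\end{proof}

\section{Absence of superexpressiveness for definable potentials}\label{sec:absence}

We now show that the usual non-oscillating activation functions are not superexpressive when used as potentials. It is convenient to describe them by o-minimality.

A \emph{structure} is a collection of subsets of the spaces $\R^n$, called \emph{definable} sets, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. A function is definable if its graph is. All piecewise Pfaffian activations in the sense of \cite{Y21} are definable in one o-minimal structure \cite{Sp}. These include polynomials, ReLU, the step function, $\tanh$, the Gaussian and softplus.

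We fix an o-minimal structure and use two standard facts \cite{vdD}. First, compositions, inverses, derivatives and one-sided limits of definable functions are definable. Second, if $g(x,\mathbf v)$ is definable and $k$ is fixed, then $\R$ can be cut into open intervals on which $g(\cdot,\mathbf v)$ is $C^k$, monotone and of constant sign (possibly zero). The cut points depend definably on $\mathbf v$, and their number is bounded independently of $\mathbf v$.

The states that cannot be reached are combs, similar to the code states of \cite{GKP}. Let $\phi_n$ be the indicator function of $\bigcup_{j=1}^n[j,j+\frac1n]$, which is a unit vector in $L^2(\R)$. Let $\Pi_n$ be the orthogonal projection of $L^2(\R^d)$ onto $\phi_n\otimes L^2(\R^{d-1})$. Then $\|\Pi_n\psi\|^2$ is the fidelity of the first mode with the comb, when the other modes are discarded.

\begin{theor}\label{th:absence}
Fix an architecture on any number $d$ of modes whose activations are potentials definable in a common o-minimal structure. Then for every input state $\psi$,
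\[
\lim_{n\to\infty}\ \sup_{\mathbf w}\ \|\Pi_nU(\mathbf w)\psi\|=0.
\]
In particular, no definable potential is superexpressive.
\end{theor}

A \emph{wave family} is a set of functions on $\R^d$ of the form
\[
\sum_{k=1}^Ka_k(\mathbf x,\mathbf v)\,e^{iS_k(\mathbf x,\mathbf v)},\qquad\mathbf v\in V.
\]
Here $a_k\ge0$ and $S_k$ are real definable functions on $\R^{d+l}$, and $V\subset\R^l$ is any set on which all the norms $\|a_k(\cdot,\mathbf v)\|$ are bounded. Call a subset of $L^2(\R^d)$ \emph{tame} if, for every $\epsilon>0$, it lies in the $\epsilon$-neighborhood of some wave family.

\begin{lemma}\label{lm:tame}
The Fourier transform in one of the variables maps tame sets to tame sets.
\end{lemma}

Exact descriptions of Fourier transforms are available in the subanalytic case \cite{CCMRS}. Here we need an $L^2$ approximation that is uniform in the parameters. As in the stationary set method \cite{BGZZ}, we control an oscillatory integral by the mass of the sets where its phase is nearly constant. We bound this mass by the Carleson--Hunt theorem \cite[Chapter 6]{G}, in the following form. There is an absolute constant $C_0$ such that for all $f\in L^2(\R)$
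\begin{equation}\label{eq:carleson}
\|\mathcal Cf\|\le C_0\|f\|,\qquad\text{where }\ \mathcal Cf(\xi)=\sup_J\Big|\int_Jf(x)e^{-ix\xi}\,dx\Big|
\end{equation}
and $J$ runs over bounded intervals.

\begin{proof}[Proof of Lemma~\ref{lm:tame}]
It suffices to treat a wave family with one term $ae^{iS}$. Denote the transformed variable by $x$. Adding a truncation radius to the parameters, we may assume, with an arbitrarily small error, that $a$ has bounded support in $x$. Regard the remaining variables as parameters too. For each $\delta\in(0,1)$ we will construct finitely many definable functions $b_k(\xi,\mathbf v)\ge0$ and $T_k(\xi,\mathbf v)$ such that
\begin{equation}\label{eq:goal}
\Big\|\int ae^{i(S-x\xi)}dx-\sum_kb_ke^{iT_k}\Big\|\le C\sqrt\delta\,\|a\|,\qquad\|b_k\|\le C_\delta\|a\|
\end{equation}
whenever $a(\cdot,\mathbf v)\in L^2(\R)$. Here the norms are taken in one variable, the constants do not depend on $\mathbf v$, and $C$ does not depend on $\delta$. Squaring \eqref{eq:goal} and integrating over the remaining variables then proves the lemma.

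For $r>0$ put $m_r(\xi)=2\,\mathcal C(ae^{iS/r})(\xi/r)$. By \eqref{eq:carleson},
\begin{equation}\label{eq:mr}
\|m_r\|\le2C_0\sqrt r\,\|a\|.
\end{equation}
Suppose that the phase $\tau=S(x)-x\xi$ varies by at most $r$ on an interval $J$. Then the values of $e^{i\tau/r}$ on $J$ lie in an arc of length 1. Since $a\ge0$ and $\cos\frac12>\frac12$, it follows that
\begin{equation}\label{eq:mass}
\int_Ja\,dx\le m_r(\xi).
\end{equation}

Cut $\R$, definably in $(\xi,\mathbf v)$, into boundedly many intervals on which $a$ and $S$ are $C^3$ and $S'-\xi$ has constant sign. For fixed $\mathbf v$, this sign can be zero only for finitely many $\xi$, which we ignore. On each interval we take $\tau$ as the integration variable. The contribution of the interval becomes
\[
\int_{\tau_-}^{\tau_+}\rho(\tau)e^{i\tau}\,d\tau,\qquad\rho=\frac a{|S'-\xi|},
\]
where $\rho$ is integrable and the endpoints may be infinite. After further cuts, $\rho'$ and $\rho''$ have constant signs, so both $\rho$ and $|\rho'|$ are monotone. None of these cuts depends on $\delta$.

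Let $D(\tau)$ be the distance from $\tau$ to the nearest endpoint. If $D(\tau)\ge r$, then $\rho\ge\rho(\tau)$ on one of the two intervals of length $r$ adjacent to $\tau$. Together with \eqref{eq:mass}, this gives the first of the bounds
\begin{equation}\label{eq:rho}
\rho(\tau)\le\frac{m_r}r\quad\text{if }D(\tau)\ge r,\qquad\qquad|\rho'(\tau)|\le\frac{m_r}{r^2}\quad\text{if }D(\tau)\ge2r.
\end{equation}
The second follows from the first, since $r|\rho'(\tau)|\le|\rho(\tau\pm r)-\rho(\tau)|$ for one choice of the sign. We now split the integral into three parts.
\begin{enumerate}
\item The part with $D<2\delta$ is at most $4m_\delta$ in modulus, by \eqref{eq:mass}. We discard it.
\item The set $2\delta\le D\le2/\delta$ consists of at most two intervals, each of length at most $4/\delta$. On this set, \eqref{eq:rho} bounds the derivative of $\rho e^{i\tau}$ by $2m_\delta/\delta^2$. We replace the integral over each interval by a Riemann sum with $\lceil\delta^{-4}\rceil$ equally spaced nodes. The error is $O(m_\delta)$.
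\item On the interval $D>2/\delta$ we integrate by parts and keep the boundary terms of $-i\rho e^{i\tau}$. These vanish at an infinite endpoint, since $\rho$ is monotone and integrable. As $\rho'$ is monotone, the second mean value theorem bounds the remaining integral of $\rho'e^{i\tau}$ by $O(\sup|\rho'|)=O(\delta^2m_{1/\delta})$.
\end{enumerate}
The total error is $O(m_\delta+\delta^2m_{1/\delta})$, and its norm is $O(\sqrt\delta\,\|a\|)$ by \eqref{eq:mr}. The number of retained terms is bounded independently of $(\xi,\mathbf v)$. Each of them has the form $be^{iT}$ with definable $b\ge0$ and $T$, where we put $b=T=0$ if the term is absent. Finally, \eqref{eq:rho} gives $b\le4m_\delta/\delta$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:absence}]
The set $\{\psi\}$ is tame, since step functions are dense. If a set $X$ is tame and $g$ is a real definable function, then $\{e^{iwg}f:f\in X,\ w\in\R\}$ is tame, because $w$ can be added to the parameters. Every gate is such a multiplication, possibly conjugated by the Fourier transform in one variable. The inverse of this transform is its cube. By Lemma~\ref{lm:tame} and induction on the number of gates, the set $\{U(\mathbf w)\psi:\mathbf w\in\R^W\}$ is tame.

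Now let $a\ge0$ be a function on $\R$ that is monotone on each of the intervals determined by $K$ cut points. If $(j-1,j+2)$ contains no cut point, then
\[
\int_j^{j+1/n}a\le\frac1n\int_{j-1}^{j+2}a.
\]
The remaining teeth of the comb have total length at most $3K/n$. By the Cauchy--Schwarz inequality,
\[
\int\phi_na\le\Big(\frac{3\sqrt{n+2}}n+\sqrt{\frac{3K}n}\Big)\|a\|.
\]
Apply this bound to each amplitude of a wave family, as a function of $x_1$, and integrate its square over the other variables. We find that $\|\Pi_nf\|=O(n^{-1/2})$, uniformly over the members $f$ of the family. Hence the upper limit in the theorem is at most $\epsilon$ for every $\epsilon>0$. For a dense set of unitaries, the supremum would equal 1 for every $n$.
\end{proof}

\section{Discussion}

We have shown that fixed-size quantum networks are universal with the Kerr activation or the sine (Theorem~\ref{th:main}), and are not universal with definable potentials (Theorem~\ref{th:absence}). One consequence concerns the conversion between the two standard gate sets. A single Kerr architecture approximates all cubic phase gates to any accuracy. No single one-mode architecture with cubic phase neurons does the same for all Kerr gates, since the cubic potential would then be superexpressive. Two questions remain open.

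The first concerns resources other than the number of gates. Our construction takes iterated limits, and it gives no bounds on the size or precision of the weights, or on the energy of the intermediate states. It is therefore not a practical compilation method. It does show that, on a given number of modes, a lower bound on the number of Gaussian and Kerr gates can grow without limit only if some other resource is restricted. It would be interesting to find the optimal tradeoff between the number of gates and the energy.

The second is a complete classification of activations. Our theorems do not cover non-analytic periodic potentials, or polynomial Hamiltonians such as $(qp+pq)^2$ that are neither potentials nor oscillators. We also make no claim about classical sine networks. Lemma~\ref{lm:key} relies on the discrete spectrum of $N$, which has no counterpart in that setting.

\appendix
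\section{Proof of Lemma \ref{lm:masks}}\label{sec:masks}

Exact factorization of $n\times n$ unitary matrices into diagonal matrices and discrete Fourier transforms of the same size takes a number of masks linear in $n$ \cite{LLM}. With additional dimensions available, constant depth becomes possible. Nehoran, Slote and Yuen \cite{NSY} prove this for qubit circuits with fan-out and exponentially many ancillas. Like their construction, ours converts a unitary matrix into a change of Gaussian variables. We obtain these variables from a random mask, by a central limit argument of Salem--Zygmund type \cite{SZ}.

\medskip\noindent
\emph{Step 1: rearrangements.}
Let $\tau$ permute finitely many cubes of a grid by translations and fix all other points. We claim that the operator $R_\tau\psi=\psi\circ\tau^{-1}$ is in the closure of $\mathcal{QPQ}$.

Partition $\R^d$ into finitely many sets $E_j$ on which $\tau$ is the translation by a vector $\mathbf a_j$. For large $L$, define three functions of modulus one:
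\begin{itemize}
\item $f_1=e^{iLjx_1}$ on $E_j$;
\item $g(\boldsymbol\xi)=e^{-i\mathbf a_j\cdot(\boldsymbol\xi-Lj\mathbf e_1)}$ on the slab $|\xi_1-Lj|<L/2$, and $g=1$ outside these slabs;
\item $f_2=e^{-iLjx_1}$ on $E_j+\mathbf a_j$.
\end{itemize}
For $\psi\in L^2(E_j)$ we have, as $L\to\infty$,
\[
g(\mathbf p)f_1\psi=e^{iLjx_1}g(\mathbf p+Lj\mathbf e_1)\psi=e^{iLjx_1}\psi(\,\cdot-\mathbf a_j)+o(1).
\]
Thus $f_2g(\mathbf p)f_1\to R_\tau$, as claimed. Conjugation by $F$ interchanges $\mathcal Q$ and $\mathcal P$. Hence all the operators
\begin{equation}\label{eq:five}
D^{-1}F^{-1}R_\tau FD,\qquad D\in\mathcal Q,
\end{equation}
belong to the closure of $\mathcal{QPQPQ}$. We show that they are dense.

Let $\chi_1,\ldots,\chi_n$ be the normalized indicators of distinct cubes of a grid $\ell\Z^d$. A finite orthonormal system and its image under a given unitary can both be approximated by orthonormal systems in the span of such functions. So it suffices, for an arbitrary unitary matrix $u$, to approximate the map $\chi_j\mapsto\sum_ku_{jk}\chi_k$ by operators \eqref{eq:five}.

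\medskip\noindent
\emph{Step 2: a random mask.}
Divide the $j$th cube into $m^d$ subcubes $\delta(\mathbf k+[0,1)^d)$, where $\delta=\ell/m$ and $\mathbf k$ runs over a discrete cube $K_j\subset\Z^d$. Let $D$ take independent values $\zeta_{\mathbf k}$, uniform on the unit circle, on these subcubes, and let $D=1$ elsewhere. Then $(FD\chi_j)(\boldsymbol\xi)=\delta^{d/2}\Theta_j(\delta\boldsymbol\xi)$, where
\[
\Theta_j(\boldsymbol\eta)=b(\boldsymbol\eta)Z_j(\boldsymbol\eta),\qquad b=F\mathbf 1_{[0,1]^d},\qquad Z_j(\boldsymbol\eta)=m^{-d/2}\sum_{\mathbf k\in K_j}\zeta_{\mathbf k}e^{-i\mathbf k\cdot\boldsymbol\eta}.
\]
The vector function $\Theta:\R^d\to\mathbb C^n$ is continuous, and $\|\Theta\|^2=n$.

If $\boldsymbol\eta-\boldsymbol\eta'\notin2\pi\Z^d$, then the covariance $m^{-d}\sum_{\mathbf k\in K_j}e^{-i\mathbf k\cdot(\boldsymbol\eta-\boldsymbol\eta')}$ tends to 0 as $m\to\infty$. By Lindeberg's theorem, $(Z(\boldsymbol\eta),Z(\boldsymbol\eta'))$ converges in distribution to two independent copies of a standard complex Gaussian vector $G\in\mathbb C^n$.

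Given $\epsilon>0$, choose a bounded open cube $\Omega$ with $n\int_\Omega|b|^2>n-\epsilon^2$. Define a measure on $\mathbb C^n$ by
\[
\mu(B)=\int_\Omega\Pr\big(b(\boldsymbol\eta)G\in B\big)\,d\boldsymbol\eta.
\]
It is unitarily invariant, and it is absolutely continuous because $b\ne0$ almost everywhere. Also, $\int|z|^2d\mu>n-\epsilon^2$. Let $B$ be an open set whose boundary has measure zero. By dominated convergence, the first two moments of $\vol(\Omega\cap\Theta^{-1}(B))$ tend to $\mu(B)$ and $\mu(B)^2$. So this volume tends to $\mu(B)$ in probability. By the invariance of $\mu$, the same is true with $u\Theta$ in place of $\Theta$.

\medskip\noindent
\emph{Step 3: matching.}
Choose finitely many disjoint open boxes $B_i\subset\mathbb C^n$, at distances $r_i$ from the origin, such that
\[
\operatorname{diam}B_i\le\epsilon r_i,\qquad\sum_ir_i^2\mu(B_i)>n-\epsilon^2.
\]
By Step 2, we can fix $m$ and a realization of $D$ for which the open sets $\Omega\cap\Theta^{-1}(B_i)$ and $\Omega\cap(u\Theta)^{-1}(B_i)$ all have volumes as close to $\mu(B_i)$ as we wish. For a sufficiently fine grid, these two sets then contain unions $E_i$ and $E_i'$ of equally many grid cubes, with
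\[
\sum_ir_i^2\vol(E_i)>n-\epsilon^2.
\]
Let $\tau$ be a permutation of finitely many grid cubes that takes each $E_i$ to $E_i'$. On $E_i'$, both $R_\tau\Theta$ and $u\Theta$ take values in $B_i$, so they differ by at most $\epsilon|u\Theta|$. Outside $\bigcup_iE_i'$, each of them has norm less than $\epsilon$. Therefore
\[
\|R_\tau\Theta-u\Theta\|\le(\sqrt n+2)\,\epsilon.
\]
After rescaling $\tau$ by the factor $1/\delta$, the operator \eqref{eq:five} maps each $\chi_j$ to within $(\sqrt n+2)\epsilon$ of $\sum_ku_{jk}\chi_k$. Since $\epsilon$ is arbitrary, the lemma follows. \qed

\begin{thebibliography}{99}

\bibitem{ABC} F. Arzani, R. I. Booth, and U. Chabaud. Can effective descriptions of bosonic systems be considered complete? arXiv:2501.13857, 2025.

\bibitem{BGZZ} S. Basu, S. Guo, R. Zhang, and P. Zorin-Kranich. A stationary set method for estimating oscillatory integrals. arXiv:2103.08844, 2021.

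\bibitem{CCMRS} R. Cluckers, G. Comte, D. J. Miller, J.-P. Rolin, and T. Servi. Integration of oscillatory and subanalytic functions. \emph{Duke Math. J.}, 167, 2018. arXiv:1601.01850.

\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DN} A. Duca and V. Nersesyan. Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation. arXiv:2101.12103, 2021.

\bibitem{GKP} D. Gottesman, A. Kitaev, and J. Preskill. Encoding a qubit in an oscillator. \emph{Phys. Rev. A}, 64:012310, 2001.

\bibitem{G} L. Grafakos. \emph{Modern Fourier Analysis}, third edition. Springer, 2014.

\bibitem{K} N. Killoran, T. R. Bromley, J. M. Arrazola, M. Schuld, N. Quesada, and S. Lloyd. Continuous-variable quantum neural networks. \emph{Phys. Rev. Research}, 1:033063, 2019.

\bibitem{LSYZ} B. Li, Z. Shen, H. Yang, and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

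\bibitem{LB} S. Lloyd and S. L. Braunstein. Quantum computation over continuous variables. \emph{Phys. Rev. Lett.}, 82:1784--1787, 1999.

\bibitem{LLM} V. J. L\'opez-Pastor, J. S. Lundeen, and F. Marquardt. Arbitrary optical wave evolution with Fourier transforms and phase masks. arXiv:1912.04721, 2019.

\bibitem{MP} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25:81--91, 1999.

\bibitem{NSY} B. Nehoran, J. Slote, and H. Yuen. All unitaries have constant depth quantum circuits. arXiv:2609.40351, 2026.

\bibitem{RS} M. Reed and B. Simon. \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press, 1980.

\bibitem{R} D. Rudolph, A. Motamedi, D. Sambrani, H. R. Naeij, U. Chabaud, S. Gharibian, and S. Mehraban. A physical and universal model of bosonic computations with Solovay--Kitaev theorem. arXiv:2609.40226, 2026.

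\bibitem{SZ} R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.}, 91:245--301, 1954.

\bibitem{Sp} P. Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.}, 508:189--211, 1999.

\bibitem{Yan} R. Yanagimoto, T. Onodera, E. Ng, L. G. Wright, P. L. McMahon, and H. Mabuchi. Engineering a Kerr-based deterministic cubic phase gate via Gaussian operations. \emph{Phys. Rev. Lett.}, 124:240503, 2020.

\bibitem{Y21} D. Yarotsky. Elementary superexpressive activations. In \emph{ICML}, 2021. arXiv:2102.10911.

\bibitem{Y23} D. Yarotsky. Structure of universal formulas. In \emph{NeurIPS}, 2023. arXiv:2311.03910.

\bibitem{ZSY} S. Zhang, Z. Shen, and H. Yang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{Z} M. Zworski. \emph{Semiclassical Analysis}. American Mathematical Society, 2012.

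\end{thebibliography}

\end{document}
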